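# (1+o(1))N/d Piecewise Linear Neurons Interpolate Any N Points in General Position When d and N/d Are Large

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A piecewise linear network with one hidden layer needs at least $(N-1)/(d+2)$ hidden neurons to take arbitrary real values at $N$ points of $\mathbb R^d$. For rectifier (ReLU) neurons and points in general position, the best published construction known to us uses $4\lceil N/d\rceil$. We prove that for each $\varepsilon>0$ there is a constant $C$ such that, when $d\ge C$, at most $(1+\varepsilon)N/d+C$ neurons suffice for every set in general position and every assignment of values. The inputs need not be random or separated, and $N$ is unrestricted.

The result holds for every continuous, nonaffine, piecewise linear transfer function, and for smooth rectifiers such as softplus and GELU. With $m$ outputs, it shows that the required width is $(1+o(1))mN/d$ as $d/m$ and $N/d$ tend to infinity.

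The proof projects part of an arbitrary set in general position onto a nearly uniform planar configuration. It then uses a lattice of neurons that cancel on many small cells. A Besicovitch construction makes the region where cancellation fails negligible.

## INTRODUCTION

A pattern classifier is often specified by a list of prototypes, and its designer must decide how many hidden neurons are needed to reproduce the list. Counting weights gives a necessary number. We show that, for networks with many inputs and comparatively few outputs, this number is asymptotically sufficient whenever the prototypes are in general position.

As in Alltop's report (Reference 1), a $(d,L,m)$ network has $d$ inputs, $L$ hidden neurons, and $m$ outputs. It computes

$$F_W(x)=B\,\sigma^{(L)}(Ax+a)+b,$$

where $\sigma^{(L)}$ applies the transfer function $\sigma$ to each coordinate. There are $w=L(d+m+1)+m$ weights. Given $N$ pairs $(x_j,y_j)$, the task is to find $W$ with $F_W(x_j)=y_j$ for all $j$.

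If $\sigma$ is locally Lipschitz, so is the mapping $W\mapsto(F_W(x_1),\dots,F_W(x_N))$. Its image has measure zero unless $w\ge mN$. Hence, whatever the inputs, almost every list of outputs requires

$$L\ \ge\ \frac{m(N-1)}{d+m+1}. \tag{1}$$

This is the dimensional bound of References 1 and 2.

Reference 1 fits $d+L-1$ pairs in general position when $L\ge 3m/2$, using the saturating function $p(t)=\max(-1,\min(t,1))$. Sontag (Reference 3) fits about $2L$ scalar values with $L$ sigmoids. Baum (Reference 4) showed that $\lceil N/d\rceil$ threshold neurons realize any *binary* labeling of points in general position. Reference 5 treats $m$ class labels with $4N/d+4m$ rectifiers.

For *real* values, Bubeck, Eldan, Lee, and Mikulincer (Reference 6, Proposition 4) use $4\lceil N/d\rceil$ rectifiers. Madden and Thrampoulidis (Reference 7) use about $2N/d$ neurons on generic inputs when $\sigma$ is analytic and nonpolynomial near some point. Both arguments start from neurons that cancel in pairs and then perturb them, so they use at least twice the number in Inequality 1, to leading order.

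We say that a continuous function $\sigma$ *has a corner* if one of the following holds:

- It has finite, unequal one-sided derivatives at some point.
- The ratio $\sigma(t)/t$ has finite, unequal limits at $+\infty$ and $-\infty$.

The first case includes every continuous, nonaffine, piecewise linear function. The second includes softplus, GELU, and SiLU.

**THEOREM.** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ with the following property. Let $\sigma$ have a corner and let $d\ge C$. Let $x_1,\dots,x_N$ be in general position in $\mathbb R^d$, and let $y_1,\dots,y_N\in\mathbb R^m$ be arbitrary. Then some $(d,L,m)$ network with*

$$L\ \le\ (1+\varepsilon)\frac{mN}{d}+Cm$$

*satisfies $F_W(x_j)=y_j$ for all $j$.*

Together with Inequality 1, this determines the size of the hidden layer.

**COROLLARY.** *Let $\sigma$ be locally Lipschitz and have a corner. As $d/m\to\infty$ and $N/d\to\infty$, the least width that accommodates all outputs on a given $N$-set in general position in $\mathbb R^d$ is $(1+o(1))mN/d$, uniformly over all such sets.*

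The proof replaces cancelling pairs by a large lattice of neurons, nearly all of which can be perturbed independently. The lattice cancels only on certain cells of a plane. We arrange many copies of it so that their cells are disjoint, while the regions where they fail to cancel overlap heavily. We then show that every large set in general position, in high dimension, has a projection that places the right number of points in each cell.

## BACKGROUND AND NOTATION

We use the following terms.

**General position.** A finite set $X\subset\mathbb R^d$ is in general position if each of its subsets with at most $d+1$ members is affinely independent. Arbitrary values on such a subset are taken by an affine functional, which can be chosen to depend linearly on the values. Throughout, $X$ is in general position unless we say otherwise.

**Balanced sum.** A balanced sum with $k$ terms is an expression

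$$f=\sum_{i=1}^k c_i|h_i|,$$

where the $c_i$ are real, the $h_i$ are affine functionals, and $\sum_i c_ih_i$ is identically zero. Thus $f=2\sum_i c_i\max(h_i,0)$, and $f$ vanishes wherever all the $h_i$ have the same sign.

**Detachment.** A subset $S$ can be detached from $X$ at cost $k$ if there are numbers $c_1,\dots,c_k$ and affine functionals $h_1,\dots,h_k$ such that:

- The $h_i$ depend continuously on $y\in[-1,1]^S$.
- For every such $y$, the sum $\sum_i c_i|h_i|$ is balanced, equals $y$ on $S$, and vanishes on $X\setminus S$.

By scaling, the cube $[-1,1]^S$ can be replaced by any larger cube.

Besides Brouwer's fixed point theorem, we need one classical result (Reference 8, Chapter 10).

**GEBELEIN'S INEQUALITY.** *Let $G$ and $G'$ be jointly Gaussian vectors, each standard in $\mathbb R^3$, with cross-covariance matrix $rI$. For square-integrable $f(G)$ and $g(G')$,*

$$|\operatorname{Cov}(f(G),g(G'))|\le |r|\sqrt{\operatorname{Var}f(G)\,\operatorname{Var}g(G')}.$$

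## DETACHING SUBSETS

The first lemma allows the inputs to be treated a few at a time.

**LEMMA 1.** *If $S$ can be detached from $X$ at cost $k$, and $S'$ from $X\setminus S$ at cost $k'$, then $S\cup S'$ can be detached from $X$ at cost $k+k'$.*

**PROOF.** Given $y$, take the balanced sum $f'$ that equals $y$ on $S'$ and vanishes on $X\setminus(S\cup S')$. The values of $y-f'$ on $S$ depend continuously on $y$, so they lie in a fixed cube. Add the balanced sum that takes these values on $S$ and vanishes on $X\setminus S$. ∎

The next lemma perturbs a network that vanishes on the inputs. References 6 and 7 apply this device to pairs of neurons.

**LEMMA 2.** *Let $f=\sum_{i=1}^k c_i|h_i|$ be a balanced sum that vanishes on $X$. Assume that all $c_i\ne0$ and that no $h_i$ has a zero in $X$. Let $v_0=(1,\dots,1),v_1,\dots,v_r$ be linearly independent members of $\{-1,1\}^k$. Suppose $X$ is the disjoint union of sets $X_0,\dots,X_r$ such that*

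$$(\operatorname{sign}h_i(x))_{i=1}^k=\pm v_j\quad\text{for }x\in X_j,$$

*and $|X_j|\le d+1$ for $j\ge1$. Then $X\setminus X_0$ can be detached from $X$ at cost $k$.*

**PROOF.** Write $\chi(x)$ for the sign $\pm$ belonging to $x$. For $j\ge1$, choose an affine functional $\phi_j$, linear in $y$, that equals $\chi y$ on $X_j$. Put $\phi_0=0$. The matrix $(c_iv_{j,i})$ has independent rows. Hence there are affine functionals $\psi_i$, linear in $y$, with

$$\sum_i c_iv_{j,i}\psi_i=\phi_j\qquad(0\le j\le r).$$

Choose $M$ so large that $Mh_i+\psi_i$ and $h_i$ have the same signs on $X$ for all $y$ in the unit cube. For $x\in X_j$,

$$\sum_i c_i|Mh_i(x)+\psi_i(x)|=Mf(x)+\chi(x)\phi_j(x).$$

This is $y(x)$ if $j\ge1$ and zero if $j=0$. The equation for $\phi_0$ shows that the new sum is balanced. ∎

As a first application we recover the count of Reference 6, which will dispose of a small set of exceptional points.

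**LEMMA 3.** *Any $Z\subset X$ can be detached from $X$ at cost $4\lceil |Z|/d\rceil$.*

**PROOF.** By Lemma 1, we may assume $1\le |Z|\le d$. No other point of $X$ lies in the affine hull of $Z$. So, as in Lemma 2 of Reference 1, some affine $h$ vanishes on $Z$ and has $|h|>2$ on $X\setminus Z$. The sum

$$|h+2|-2|h+1|+2|h-1|-|h-2|$$

is balanced and vanishes on $X$. Its sign vector is $(1,1,-1,-1)$ on $Z$ and $\pm(1,1,1,1)$ on $X\setminus Z$. Apply Lemma 2. ∎

Two examples show where the difficulty lies.

**EXAMPLE 1.** For the saturating function $p$, which has two corners, cancellation is easy. Order $X$ by a linear functional $t$ that is injective on $X$. Choose $\tau_0<\dots<\tau_r$, with $r=\lceil N/(d+1)\rceil$, so that the open slabs $\tau_{j-1}<t<\tau_j$ cover $X$ and each holds at most $d+1$ points.

On $X$, the truncations of $t$ to the intervals $[\tau_{j-1},\tau_j]$ add up to $t$ plus a constant, which one more neuron cancels. A small perturbation of the $j$th truncation changes only the values in the $j$th slab. Thus $r+1$ neurons suffice for one output.

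Rectifiers with distinct hyperplanes satisfy no such identity, since nothing can cancel the corner along any one hyperplane. Their cancellation must depend on the inputs.

**EXAMPLE 2.** Let $d$ be odd. Take $(d+1)/2$ lines whose affine hull is $\mathbb R^d$, and put $2k$ points on each. This set is not in general position, although it is a union of $k$ affine bases. Values that alternate along one line require at least $2k-2=2N/(d+1)-2$ rectifiers.

Thus the factor two is necessary for certain limits of sets in general position. A proof of the theorem must exploit arbitrarily small departures from such sets. Lemma 6 will find a scale at which they become visible.

## LINES IN THE PLANE

Give the $(s,t)$-plane the measure

$$d\mu=ds\,d\nu(t),\qquad d\nu(t)=(2\pi)^{-1/2}(1+t^2)^{-3/2}\,dt.$$

Note that $1+|t|$ is integrable with respect to $\nu$.

Fix an integer $q\ge10$. For $0\le i<q^3$ and $0\le j\le q$, put

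$$\ell_{ij}(s,t)=s-i-jt,\qquad c_j=(-1)^j\binom qj,\qquad f_0=\sum_{i,j}c_j|\ell_{ij}|.$$

Outside the *band*

$$\Gamma=\{(s,t):-q|t|\le s\le q^3+q|t|\},$$

the $\ell_{ij}$ are nonzero and have a common sign.

For $a=1,\dots,q$, choose closed intervals $I_a\subset[a,a+q^{-2}]$, all with the same positive $\nu$-measure. For integers $q^2\le b<q^3$, define the *cell*

$$Q_{ab}=\{(s,t): b+1/q<s<b+1,\ t\in I_a\}.$$

The cells are disjoint, lie in $\Gamma$, and have equal $\mu$-measure. There are $q^3(q-1)$ cells, and $f_0$ has $q^3(q+1)$ terms, so there is nearly one cell per term.

**LEMMA 4.** *The sum $f_0$ is balanced and vanishes on every cell. On each cell the $\ell_{ij}$ are nonzero and have constant signs. The resulting sign vectors, one per cell, together with $(1,\dots,1)$, are linearly independent.*

**PROOF.** We have $\sum_jc_jg(j)=0$ for every polynomial $g$ of degree less than $q$. Since $\ell_{ij}$ is affine in $j$, the sum is balanced.

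On $Q_{ab}$ we have $0\le j(t-a)\le1/q$. Therefore $\ell_{ij}$ is positive there when $i\le b-ja$ and negative otherwise. Since $0\le b-ja<q^3$,

$$f_0(s,t)=2\sum_{j=0}^q c_j\sum_{i=0}^{b-ja}(s-i-jt)\qquad\text{on }Q_{ab}.$$

The inner sum is a polynomial in $j$ of degree at most two. Hence $f_0=0$ on $Q_{ab}$.

For independence, it suffices to consider the all-ones vector and the indicator vectors of the sets $\{(i,j):i\le b-ja\}$. Suppose a combination of these, with coefficients $\alpha_0$ and $\alpha_{ab}$, is zero. Multiply coordinate $(i,j)$ by $(1-\theta)\theta^i$, where $\theta$ is an indeterminate, and sum over $i$. This gives

$$\alpha_0(1-\theta^{q^3})+\sum_{a,b}\alpha_{ab}(1-\theta^{\,b+1-ja})=0\qquad(0\le j\le q).$$

Equivalently, $\sum_{a=0}^qP_a(\theta)\theta^{-ja}=0$ for $0\le j\le q$, where

$$P_0=\alpha_0(1-\theta^{q^3})+\sum_{a,b}\alpha_{ab},\qquad P_a=-\sum_b\alpha_{ab}\theta^{b+1}\quad(a\ge1).$$

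This is a Vandermonde system with distinct nodes $1,\theta^{-1},\dots,\theta^{-q}$. So every $P_a$ is zero. It follows that every $\alpha_{ab}$ is zero, and then that $\alpha_0=0$. ∎

The cells occupy only a small part of the band, and inputs elsewhere in the band would have to be removed by Lemma 3. We reduce this expense by making many bands share it. A *copy* of the band and its cells is their image under a mapping

$$\Phi(s,t)=(H(t)+\delta s,\ t),$$

with $H$ affine and $\delta>0$. Such a mapping multiplies $\mu$ by $\delta$.

The next lemma adapts Besicovitch's construction (Reference 9), in the binary-digit form used in Reference 10. An exponential factor keeps the copies disjoint over all the intervals $I_a$ at once.

**LEMMA 5.** *There are finitely many copies, with a common $\delta$, that have the following properties.*

*(a) No cell of one copy meets the band of another.*

*(b) Let $V$ be the total $\mu$-measure of the cells, and let $E$ be the union of the bands with all the cells removed. Then $\mu(E)\le 8V/q$.*

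**PROOF.** Let $I=\bigcup_a I_a$. For $t\in I$, the cells of the original band have total $s$-length $q(q-1)^2$. The band itself has $s$-length at most $q^3+2q(q+1)$, which is less than $2q^3$. The difference of these lengths is at most

$$4q^2+q\le(6/q)\,q(q-1)^2. \tag{2}$$

Put $K=\{t:|t|\le R,\ \operatorname{dist}(t,I)\ge\gamma\}$. Choose $R$ so large, and $\gamma>0$ so small, that $K$ has nonempty interior and

$$\int_{\mathbb R\setminus(I\cup K)}(q^3+2q|t|)\,d\nu\le(1/q)\,q(q-1)^2\,\nu(I). \tag{3}$$

For a large integer $k$, let $t_1<\dots<t_J$ be the multiples of $1/k$ in $K$. Set

$$r_j=2^{-j}e^{-t_j/\gamma},\qquad \delta_0=\frac{\gamma e^{-R/\gamma}}{2q^3},\qquad\delta=2^{-J}\delta_0.$$

We use one copy for each $\eta\in\{0,1\}^J$, with

$$H_\eta(t)=\sum_{j=1}^J\eta_jr_j(t-t_j).$$

Fix $t\in I$ and put $a_j=r_j|t-t_j|$. Since $|t-t_j|\ge\gamma$,

$$|t-t_{j+1}|\le|t-t_j|\,e^{(t_{j+1}-t_j)/\gamma}.$$

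Thus $a_{j+1}\le a_j/2$. If $\eta$ and $\eta'$ first differ in position $j$, then

$$|H_\eta(t)-H_{\eta'}(t)|\ge a_j-\sum_{i>j}a_i\ge a_J\ge2q^3\delta.$$

So the bands are disjoint over $I$, which proves (a). Also,

$$V=\delta_0\,q(q-1)^2\,\nu(I),$$

which does not depend on $k$. By Inequality 2, the part of $E$ over $I$ has measure at most $6V/q$. By Inequality 3, the part over $\mathbb R\setminus(I\cup K)$ has measure at most $V/q$.

Now fix $t$ in the interior of $K$. For large $k$, let $j$ be the last index with $t_j\le t$. Group the copies by their first $j$ digits. Within each of the $2^j$ groups, the numbers $H_\eta(t)$ lie in an interval of length $\sum_{i>j}r_i|t-t_i|$. Hence the union of all the bands has $s$-length at most

$$e^{R/\gamma}\sum_{i>j}2^{j-i}|t-t_i|\ +\ 2^{j-J}\delta_0(q^3+2qR)$$

at this value of $t$.

As $k\to\infty$, we have $J-j\to\infty$, and $t_{j+l}\to t$ for each fixed $l$. Since $|t-t_i|\le2R$, the displayed expression tends to zero and is bounded independently of $t$ and $k$. The boundary of $K$ is finite. By dominated convergence, the part of $E$ over $K$ has measure at most $V/q$ for large $k$. This proves (b). ∎

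## PROJECTIONS OF THE INPUTS

We now look for a projection under which the inputs imitate $\mu$. Each cell is to receive about $d$ points, however large $N$ is. We therefore need a hyperplane near which a controlled number of inputs are spread evenly over many directions, with all other inputs far away.

Property (a) below is a weighted form of the isotropic position of Tyler and Forster (References 11 and 12), and it comes from a similar logarithmic potential. We obtain (b) and (c) by also optimizing over the hyperplane and over the participating points.

**LEMMA 6.** *Let $n$ and $\lambda$ be integers with $1\le n\le d$ and $\lambda\ge2$, and suppose $|X|\ge100n^3\lambda$. There are a subset $T\subset X$ and affine mappings $u:\mathbb R^d\to\mathbb R$ and $\xi:\mathbb R^d\to\mathbb R^n$, with $\xi\neq0$ on $X$, such that the quantities*

$$e_x=\frac{\xi(x)}{\|\xi(x)\|},\qquad z_x=\frac{u(x)}{\|\xi(x)\|},\qquad\omega_x=\frac1{1+z_x^2}$$

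*satisfy*

*(a) $\displaystyle\sum_{x\in T}\omega_xe_xe_x^{\mathsf T}=\lambda I_n$,*

*(b) $\displaystyle\sum_{x\in T}\omega_x^2\ge\lambda n/2$,*

*(c) $z_x^2\ge99n$ for $x\in X\setminus T$.*

**PROOF.** Choose affine mappings $u_0:\mathbb R^d\to\mathbb R$ and $\xi_0:\mathbb R^d\to\mathbb R^n$ so that any $n$ of the vectors $\xi_0(x)$ are independent, and any $n+1$ of the vectors $\tilde x=(u_0(x),\xi_0(x))$ are independent. By general position, each of these requirements excludes only the zeros of a nonzero polynomial in the coefficients.

For $v\in\mathbb R^n$ and a positive definite $n\times n$ matrix $\Sigma$, define $r_x>0$ by

$$r_x^2=(u_0(x)+v\cdot\xi_0(x))^2+\xi_0(x)^{\mathsf T}\Sigma\,\xi_0(x).$$

Let $\mathcal B$ be a family of $100n^2\lambda$ disjoint $n$-subsets of $X$, and let $T$ be their union. We minimize

$$\Psi(\mathcal B,v,\Sigma)=\sum_{x\in T}\log r_x^2-\lambda\log\det\Sigma-2\sum_{S\in\mathcal B}\log\bigl|\det(\xi_0(x))_{x\in S}\bigr|.$$

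*Existence of a minimum.* There are finitely many families, so fix one. Put

$$Q=\begin{pmatrix}1&v^{\mathsf T}\\ v&vv^{\mathsf T}+\Sigma\end{pmatrix}.$$

Then $r_x^2=\tilde x^{\mathsf T}Q\tilde x$ and $\det Q=\det\Sigma$. As $(v,\Sigma)$ varies, $Q$ ranges over all positive definite matrices whose upper left entry is 1. Let $\Lambda\ge1$ and $\Lambda'$ be its largest and smallest eigenvalues.

By compactness of the sphere, there is a $c>0$ such that each unit vector has squared inner product at least $c$ with all but at most $n$ of the $\tilde x$. Thus $r_x^2\ge c\Lambda$ with at most $n$ exceptions. Choose $n+1$ points of $T$ that include the exceptions in $T$. By Hadamard's inequality, the product of $r_x^2$ over these points is at least a fixed positive multiple of $\det Q$. Using $\det Q\le\Lambda^n\Lambda'$, we obtain

$$\begin{aligned}\Psi&\ge(|T|-n-1)\log\Lambda-(\lambda-1)\log\det Q-O(1)\\&\ge(|T|-\lambda(n+1))\log\Lambda+(\lambda-1)\log(\Lambda/\Lambda')-O(1),\end{aligned}$$

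where the $O(1)$ terms do not depend on $Q$. Both coefficients in the last line are positive. So the sublevel sets of $\Psi$ are compact, and a minimum exists.

At a global minimum, put $u=u_0+v\cdot\xi_0$ and $\xi=\Sigma^{1/2}\xi_0$. Then

$$r_x^2=u(x)^2+\|\xi(x)\|^2,\qquad \xi(x)/r_x=\sqrt{\omega_x}\,e_x.$$

*Proof of (a).* The derivative with respect to $\Sigma$ vanishes, so

$$\sum_{x\in T}\frac{\xi_0(x)\xi_0(x)^{\mathsf T}}{r_x^2}=\lambda\Sigma^{-1}.$$

Multiplying on both sides by $\Sigma^{1/2}$ gives (a). In particular, $\sum_T\omega_x=\lambda n$.

*Proof of (b).* The Hessian with respect to $v$ is

$$2\sum_{x\in T}\frac{\|\xi(x)\|^2-u(x)^2}{r_x^4}\,\xi_0(x)\xi_0(x)^{\mathsf T},$$

and it is positive semidefinite. Multiplying by $\Sigma$ and taking the trace gives $\sum_T\omega_x(2\omega_x-1)\ge0$, which is (b).

*Proof of (c).* Let $x'\in X\setminus T$. By (a) and averaging, some $S\in\mathcal B$ satisfies

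$$\sum_{x\in S}\omega_x(e_x\cdot e_{x'})^2\le\frac1{100n^2}.$$

Expand $\sqrt{\omega_{x'}}\,e_{x'}=\sum_{x\in S}\alpha_x\sqrt{\omega_x}\,e_x$. By Cramer's rule, replacing $x$ by $x'$ in $S$ changes $\Psi$ by $-2\log|\alpha_x|$. Minimality gives $|\alpha_x|\le1$. Taking the inner product with $e_{x'}$ and applying the Cauchy–Schwarz inequality,

$$\sqrt{\omega_{x'}}\le\sum_{x\in S}\sqrt{\omega_x}\,|e_x\cdot e_{x'}|\le\frac1{10\sqrt n}.$$

Therefore $z_{x'}^2\ge100n-1\ge99n$. ∎

A random projection of many nearly orthogonal vectors has a nearly Gaussian empirical distribution (Reference 13). Lemma 6 lets us apply this principle near one hyperplane.

**LEMMA 7.** *Let $\alpha,\tau,\kappa>0$, and let $\mathcal A$ be a finite family of Borel subsets of $\{(s,t):|s|\le\kappa(1+|t|)\}$. There is a constant $C_1$ such that the following holds whenever $d\ge C_1$ and $|X|\ge C_1d$. There are affine functionals $U_0,U_1,U_2$, with $U_1\ne0$ on $X$, for which the projection $\Pi=(U_0/U_1,\ U_2/U_1)$ satisfies*

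$$\Bigl|\,\#\{x\in X:\Pi(x)\in D\}-\alpha d\,\mu(D)\Bigr|\le\tau d\qquad\text{for all }D\in\mathcal A.$$

**PROOF.** In this proof $c_1,c_2,\dots$ are absolute constants, and $\varphi$ is the standard normal density. We will choose $\zeta_0\in(0,1/\kappa]$, then $n$, then $C_1$, each depending only on $\alpha,\tau,\kappa$, and $|\mathcal A|$. Put

$$\lambda=\left\lceil\frac{50\alpha d}{\zeta_0n}\right\rceil.$$

If $C_1$ is large, then $n\le d$, $\ 2\le\lambda\le100\alpha d/(\zeta_0n)$, and $|X|\ge100n^3\lambda$. Apply Lemma 6, and define

$$\rho(v)=\sum_{x\in T}\varphi(v-z_x),\qquad P=\rho(0).$$

The points with $\omega_x<1/4$ contribute at most $\lambda n/4$ to the sum in Lemma 6(b). So at least $\lambda n/4$ points of $T$ have $|z_x|\le\sqrt3$. Since $\varphi(\sqrt3)>0.08$ and $\varphi(z_x)\le\omega_x$,

$$\lambda n/50\le P\le\lambda n,\qquad\text{and hence}\qquad \alpha d/\zeta_0\le P\le100\alpha d/\zeta_0. \tag{4}$$

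Moreover, $|\varphi'(v-z)|\le c_1(1+v^2)/(1+z^2)$ for all real $v$ and $z$. Summing over $T$ and integrating gives

$$|\rho(v)-P|\le c_2P\,|v|(1+v^2). \tag{5}$$

Put $\zeta=\alpha d/P$, so that $\zeta\le\zeta_0$. Let $g_0,g_1,g_2$ be independent standard Gaussian vectors in $\mathbb R^n$, and set

$$U_0=u+g_0\cdot\xi,\qquad U_1=\zeta\,g_1\cdot\xi,\qquad U_2=\zeta\,g_2\cdot\xi.$$

Almost surely $U_1\ne0$ on $X$. For each $x$, the variables $G_i=g_i\cdot e_x$ are independent standard normals, and

$$\Pi(x)=\left(\frac{z_x+G_0}{\zeta G_1},\ \frac{G_2}{G_1}\right).$$

Since $\zeta\kappa\le1$, the point $\Pi(x)$ can belong to a member of $\mathcal A$ only if

$$|z_x|\le|G_0|+|G_1|+|G_2|. \tag{6}$$

*Points outside $T$.* The square of the right side of Inequality 6 is at most $3\sum_i\|g_i\|^2$. This bound is the same for all $x$ and has mean $9n$. By Lemma 6(c) and Markov's inequality, with probability at least $10/11$ no point of $X\setminus T$ projects into any member of $\mathcal A$.

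For $D\in\mathcal A$, let $N_D$ be the number of points of $T$ that project into $D$.

*The mean of $N_D$.* Substituting $G_1=y$, $G_2=yt$, and $z_x+G_0=\zeta ys$ gives

$$\mathbb E N_D=\zeta\iint_D\int_{\mathbb R}\rho(\zeta ys)\,y^2\varphi(y)\varphi(yt)\,dy\,ds\,dt.$$

The integral of $y^2\varphi(y)\varphi(yt)$ over $y$ is the density of $\nu$. So replacing $\rho$ by $P$ gives exactly $\zeta P\mu(D)=\alpha d\,\mu(D)$.

To bound the error, write $y'=yt$ and $Y=|y|+|y'|$. On $D$ we have $|\zeta ys|\le\zeta\kappa Y\le Y$, and $s$ is confined to an interval of length $2\kappa(1+|t|)$. Inequality 5 then yields

$$\begin{aligned}|\mathbb EN_D-\alpha d\,\mu(D)|&\le2c_2P\zeta^2\kappa^2\iint Y^2(1+Y^2)\varphi(y)\varphi(y')\,dy\,dy'\\&\le c_3\zeta_0\kappa^2\alpha d.\end{aligned}$$

Choose $\zeta_0$ so that this is at most $\tau d/2$.

*The variance of $N_D$.* By Inequality 6 and Markov's inequality for fourth moments, $\Pr(\Pi(x)\in D)\le c_4\omega_x^2$. The Gaussian triples belonging to $x$ and $x'$ have cross-covariance $(e_x\cdot e_{x'})I$. Gebelein's inequality and the Cauchy–Schwarz inequality give

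$$\begin{aligned}\operatorname{Var}N_D&\le c_4\sum_{x,x'\in T}\omega_x\omega_{x'}|e_x\cdot e_{x'}|\\&\le c_4\,\lambda n\Bigl(\sum_{x,x'\in T}\omega_x\omega_{x'}(e_x\cdot e_{x'})^2\Bigr)^{1/2}.\end{aligned}$$

By Lemma 6(a), the last sum equals $\lambda^2n$. With Inequality 4, this gives

$$\operatorname{Var}N_D\le c_5(\alpha d/\zeta_0)^2\,n^{-1/2}.$$

By Chebyshev's inequality, we can choose $n$, independently of $d$, so that with probability at least $1/2$ every $N_D$ is within $\tau d/2$ of its mean. Since $1/2+10/11>1$, some choice of $g_0,g_1,g_2$ meets all the requirements. ∎

## ASSIGNMENT OF THE WEIGHTS

We now prove the theorem. We first detach one subset at nearly the optimal rate. We then repeat this step, and finally convert the resulting balanced sum into a network.

Fix an integer $q\ge\max(10,60/\varepsilon)$ and take the copies given by Lemma 5. Let $M$ be the total number of their cells, and let $\mu_0$ be the measure of one cell. Then

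$$M\ge q^3(q-1),\qquad\mu(E)\le8M\mu_0/q.$$

All the bands lie in $\{|s|\le\kappa(1+|t|)\}$ for some $\kappa$. Apply Lemma 7 to the family consisting of $E$ and the $M$ cells, with

$$\alpha=(1-1/q)/\mu_0,\qquad\tau=1/q.$$

The resulting constant $C_1$ depends only on $q$.

Suppose $d\ge C_1$ and $|X|\ge C_1d$. Under the projection $\Pi$, each cell receives at least $(1-2/q)d$ points and at most $d$ points. The set $Z$ of points that project into $E$ has at most $9Md/q$ members. By Lemma 3, it can be detached at cost

$$4\lceil9M/q\rceil\le37M/q.$$

Next consider one copy, given by a mapping $\Phi$, and define

$$h_{ij}=U_1\cdot(\ell_{ij}\circ\Phi^{-1}\circ\Pi).$$

Each $h_{ij}$ is a linear combination of $U_0,U_1,U_2$, so it is an affine functional on $\mathbb R^d$. The sum

$$\sum_{i,j}c_j|h_{ij}|=|U_1|\cdot(f_0\circ\Phi^{-1}\circ\Pi)$$

is balanced.

By Lemma 5(a) and the definition of $E$, each point of $X\setminus Z$ projects either into a cell of this copy or outside its band. In both cases the sum vanishes at that point. Its sign vector there is, up to the sign of $U_1$, one of the independent vectors of Lemma 4. Lemma 2 therefore detaches the points in the cells of this copy, from any subset of $X\setminus Z$ containing them, at cost $q^3(q+1)$.

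Do this for each copy in turn. By Lemma 1, we have detached from $X$ a set $S$ with $|S|\ge M(1-2/q)d$. The cost is at most

$$\frac{37M}{q}+M\,\frac{q+1}{q-1}\ \le\ M\Bigl(1+\frac{40}q\Bigr)\ \le\ \Bigl(1+\frac{60}q\Bigr)\frac{|S|}{d}\ \le\ (1+\varepsilon)\frac{|S|}d.$$

The remaining points are still in general position. Repeat the step until fewer than $C_1d$ remain, and detach those by Lemma 3. With $C=4C_1+4$, the whole input set is detached from itself at a cost

$$k\le(1+\varepsilon)N/d+C.$$

Thus there are numbers $\gamma_i$ and affine functionals $h_i^y$, continuous in $y\in[-1,1]^N$, such that

$$\sum_{i=1}^k\gamma_ih_i^y=0,\qquad\sum_{i=1}^k\gamma_i|h_i^y(x_j)|=y_j\quad(1\le j\le N). \tag{7}$$

It remains to introduce $\sigma$. If $\sigma$ has a corner at a point $t_0$, consider $l(\sigma(t_0+t/l)-\sigma(t_0))$. If it has unequal slopes at infinity, consider $\sigma(lt)/l$. In either case, after division by a nonzero constant, we obtain functions $\sigma_l$ that converge uniformly on bounded sets to $|t|+\beta t$ as $l\to\infty$, for some $\beta$. Define

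$$\Theta(y)=\Bigl(\sum_{i=1}^k\gamma_i\,\sigma_l(h_i^y(x_j))\Bigr)_{j=1}^N.$$

This is the list of outputs of a $(d,k,1)$ network with transfer function $\sigma$. By Equation 7, the terms involving $\beta$ cancel in the limit. Hence, for large $l$, we have $\|\Theta(y)-y\|_\infty\le1/2$ throughout the cube.

Let $\|y^*\|_\infty\le1/2$. The continuous mapping $y\mapsto y^*+y-\Theta(y)$ sends the cube into itself. By Brouwer's theorem it has a fixed point, and there $\Theta(y)=y^*$. Scaling the output weights gives every list of $N$ real values. Using a separate group of $k$ neurons for each of the $m$ outputs completes the proof. ∎

To summarize, the weights are obtained in the following steps.

1. Fix the planar arrangement of Lemma 5. It depends only on $\varepsilon$.
2. While at least $C_1d$ inputs remain, project them as in Lemmas 6 and 7. Set aside first the inputs that fall in $E$, and then those in the cells of each copy.
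3. Set aside the remaining inputs in groups of at most $d$.
4. Fit the subsets in the reverse of the order in which they were set aside, applying Lemma 2 to the current residuals.
5. Replace the absolute value by $\sigma$. For the rectifier this is immediate, because the sums are balanced.

**REMARKS.** The constant $C(\varepsilon)$ produced by this argument is very large, and we make no claim about running time or the size of the weights. The theorem does not cover small $d$, or smooth bounded sigmoids, which have no corner. Its upper bound holds for every $m$, but it matches Inequality 1 only when $m$ is small compared with $d$ and $N/d$ is large.
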